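\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\rev}{\operatorname{rev}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\Th}{\Theta_2^p}

\title{\bf On popular rankings for every fixed number of voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that voters compare rankings by their Kendall distance to their own ranking. A ranking is weakly popular if no other ranking is preferred by a majority of all voters, and strongly popular if none is preferred by a majority of the voters who are not indifferent. Kraiczy, Cseh and Manlove proved that the two notions coincide for at most five voters. They asked for separating examples for all larger numbers of voters, and for the complexity of deciding whether a popular ranking exists.

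We show that, for either notion, the existence problem is complete for $\Th$ (parallel access to $\NP$) for every fixed even number $n\ge4$ of voters. This completes its classification for fixed $n$: it is polynomial-time solvable for $n\le3$ and $\coNP$-complete for odd $n\ge5$. We also show that the two notions coincide on all profiles with $n$ voters if and only if $n\le5$ or $n=7$.
\end{abstract}

\noindent\emph{Keywords:} popular ranking, majority rule, Kemeny consensus, parallel access to NP

\section{Introduction}

When a group has to settle on an order of some candidates, it is desirable that the chosen order cannot be voted down in favour of another one. Van Zuylen et al.~\cite{VSW14} made this precise by letting each voter judge a proposal by its Kendall distance to her own ranking. In the terminology of Kraiczy et al.~\cite{KCM23}, a ranking is \emph{weakly popular} if no rival attracts more than half of the electorate. It is \emph{strongly popular} if no rival has more supporters than opponents.

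Kraiczy et al.\ showed that much depends on the number $n$ of voters. The two notions agree for $n\le5$ and differ for even $n\ge6$. For $n\le3$, popularity can be tested and the existence of a popular ranking can be decided in polynomial time. For $n=4$ and $n=5$, an efficient way of finding a more popular ranking would give an efficient way of computing a Kemeny consensus of three voters.

Their paper ends with three questions. The first, going back to~\cite{VSW14}, is how hard it is to decide whether a popular ranking exists. The second is how hard it is to decide whether three voters can all improve on a given ranking, a problem they call 3-\textsc{all-closer-ranking}. The third asks for a profile that separates the two notions for each $n>5$.

\subsection{Our contribution}

We determine the complexity of the existence problem and the relation between the two notions for every fixed $n$; see Table~\ref{tab}.

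\begin{enumerate}
\item Our main result is that for every fixed even $n\ge4$, deciding whether a weakly (or strongly) popular ranking exists is $\Th$-complete (Theorem~\ref{th:even}). Unless $\NP=\coNP$, the problem is therefore in neither $\NP$ nor $\coNP$ for four voters, although it is in $\coNP$ for five.
\item Behind this is a stronger link to the Kemeny rule. The Kemeny consensuses of a profile with \emph{any} number of voters can be read off from the popular rankings of a polynomial-size profile with \emph{four} voters (Theorem~\ref{th:embed}). Hence, for even $n\ge4$, finding a popular ranking is $\NP$-hard even if one is promised to exist (Corollary~\ref{cor:search}).
\item The two notions coincide on all $n$-voter profiles exactly when $n\le5$ or $n=7$ (Theorem~\ref{th:equiv}). So the example requested in~\cite{KCM23} does not exist for seven voters, but it exists in all other cases.
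\item The four-voter construction also shows that 3-\textsc{all-closer-ranking} is $\NP$-complete, that testing popularity is $\coNP$-complete for every fixed $n\ge4$, and that existence is $\coNP$-complete for every fixed odd $n\ge5$ (Theorem~\ref{th:odd}). These statements can also be derived from recent work, as explained below. Our proof does not need the hardness of the Kemeny rule for three voters.
\end{enumerate}

We do not determine the exact complexity of the existence problem when $n$ is part of the input.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Number of voters & Notions coincide & Testing popularity & Existence\\
\midrule
$n\le3$ & yes & polynomial & polynomial\\
$n=4$ & yes & $\coNP$-complete & $\Th$-complete$^*$\\
$n=5$ & yes & $\coNP$-complete & $\coNP$-complete\\
$n=7$ & yes$^*$ & $\coNP$-complete & $\coNP$-complete\\
even $n\ge6$ & no & $\coNP$-complete & $\Th$-complete$^*$\\
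odd $n\ge9$ & no$^*$ & $\coNP$-complete & $\coNP$-complete\\
\bottomrule
\end{tabular}
\caption{The classification for fixed $n$. The complexity entries hold for both notions. Stars mark the principal new results.}
\label{tab}
\end{table}

\subsection{Related literature}

Van Zuylen et al.~\cite{VSW14} proved that finding a ranking that a majority prefers to a given one is $\NP$-hard for seven voters, and Kraiczy et al.~\cite{KCM23} lowered this number to six. The analogous solution concept for binary issues under the Hamming distance is studied, for example, by Baharav et al.~\cite{BCW25}.

Computing a Kemeny consensus is $\NP$-hard~\cite{BTT89}, even for four voters~\cite{DKNS01,BBD09}. The winner problem is $\Th$-complete~\cite{HSV05}, and recognising a consensus is $\coNP$-complete~\cite{FH21}. The case of three voters was shown to be $\NP$-hard in 2026, independently by Peters~\cite{Pet26} and Madarasi~\cite{Mad26}. Madarasi also proved that recognising a consensus is $\coNP$-complete for three voters. Combined with the reductions in~\cite[Lemma~4.16 and Theorem~5.2]{KCM23}, this yields the base cases of Theorem~\ref{th:odd}. That route concerns the popularity of one given ranking, which is a $\coNP$ question. For $\Th$-hardness we need profiles in which it is also hard to tell which ranking should be tested.

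Several ingredients of our proofs come from earlier work. Lemma~\ref{lem:convert} isolates a parity argument from~\cite[Lemma~3.7]{KCM23}, and adding two opposite voters is a standard device for the Kemeny rule. In Section~\ref{sec:head} we make one copy of each candidate per voter, in the spirit of the correspondence between rank aggregation and crossing minimisation of Biedl et al.~\cite{BBD09}. This leads to the problem of finding the linear extension of a partial order that is closest to a given ranking, which Brandenburg et al.~\cite{BGH11} showed to be $\NP$-hard. The new ingredient is the gadget of Section~\ref{sec:tail}, which turns optimality in this problem into popularity.

\subsection{Structure of the paper}

Section~\ref{sec:prelim} fixes notation and states the known results that we use. Section~\ref{sec:rel} compares the two notions of popularity. Section~\ref{sec:kemeny} presents the four-voter construction, and Section~\ref{sec:complexity} derives the complexity results from it. Section~\ref{sec:summary} concludes.

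\section{Preliminaries}
\label{sec:prelim}

\subsection{Rankings and Kendall distance}

A \emph{ranking} is a strict total order of a set of $m$ candidates, written from best to worst. We write $\rev(\pi)$ for the reverse of $\pi$. If $\alpha$ and $\beta$ rank disjoint sets, then $\alpha\beta$ is their concatenation. A \emph{profile} $P=(\pi_{v_1},\dots,\pi_{v_n})$ lists the rankings of $n$ voters.

The \emph{Kendall distance} $K(\pi,\sigma)$ is the number of unordered pairs of candidates on whose order $\pi$ and $\sigma$ disagree. It is a metric. When $\pi$ is replaced by $\sigma$, we call these pairs \emph{flipped}, and we call
\[
g_v=K(\pi,\pi_v)-K(\sigma,\pi_v)
\]
the \emph{gain} of voter $v$. We abbreviate $g_{v_i}$ to $g_i$. A flipped pair contributes $+1$ to $g_v$ if $v$ agrees with $\sigma$ on it, and $-1$ otherwise. Other pairs contribute nothing.

For rankings $\alpha,\beta,\sigma$ of the same set, let $\viol_{\alpha,\beta}(\sigma)$ be the number of pairs on which $\alpha$ and $\beta$ agree with each other but not with $\sigma$. If this number is zero, then $\sigma$ lies \emph{between} $\alpha$ and $\beta$. Counting pair by pair gives the following.

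\begin{observation}\label{obs:basic}
\begin{enumerate}
\item[(a)] Every gain satisfies $|g_v|\le K(\pi,\sigma)$ and $g_v\equiv K(\pi,\sigma)\pmod2$.
\item[(b)] $K(\sigma,\alpha)+K(\sigma,\beta)=K(\alpha,\beta)+2\viol_{\alpha,\beta}(\sigma)$. In particular, if $\pi$ lies between $\pi_u$ and $\pi_v$, then $g_u+g_v\le0$ for every $\sigma$.
\end{enumerate}
\end{observation}

\begin{lemma}[{\cite[Lemma~3.3]{KCM23}}]\label{lem:blocks}
Suppose that the candidates are partitioned into sets $H$ and $T$, and that every voter ranks all of $H$ above all of $T$. For any ranking $\sigma$, the concatenation of its restrictions to $H$ and to $T$ is at least as close as $\sigma$ to every voter's ranking.
\end{lemma}

A ranking is \emph{topologically sorted} if it puts $a$ above $b$ whenever more than half of the voters do. For odd $n$ there is at most one such ranking, and in polynomial time one can find it or report that there is none. The \emph{Kemeny rank} of a ranking is the sum of its distances to the voters' rankings. A ranking of minimum Kemeny rank is a \emph{Kemeny consensus}.

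\subsection{Popularity and problem definitions}

Voter $v$ \emph{prefers} $\sigma$ to $\pi$ if $g_v>0$, and \emph{abstains} if $g_v=0$.

\begin{definition}
A ranking $\pi$ is \emph{weakly popular} if no ranking is preferred to $\pi$ by more than $n/2$ voters. It is \emph{strongly popular} if there is no ranking $\sigma$ such that more voters prefer $\sigma$ to $\pi$ than prefer $\pi$ to $\sigma$.
\end{definition}

Strong popularity implies weak popularity. We recall a necessary condition, together with its short proof.

\begin{lemma}[\cite{VSW14}]\label{lem:top}
Every weakly popular ranking is topologically sorted.
\end{lemma}

\begin{proof}
Suppose that $\pi$ ranks $a$ above $b$, while a majority ranks $b$ above $a$. Exchanging $a$ and $b$ flips $\{a,b\}$, as well as $\{a,c\}$ and $\{c,b\}$ for each $c$ ranked between them. A member of the majority gains on $\{a,b\}$. By transitivity she also gains on at least one of $\{a,c\}$ and $\{c,b\}$ for each such $c$. So she prefers the new ranking.
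\end{proof}

For fixed $n$ we consider the following two problems.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
$n$-\textsc{weakly-popular-ranking-exists} ($n$-\textsc{wpre})\\
\textbf{Input:} A profile $P$ with $n$ voters.\\
\textbf{Question:} Does $P$ admit a weakly popular ranking?}}

\medskip
\fbox{\parbox{0.92\textwidth}{
$n$-\textsc{strongly-popular-ranking-exists} ($n$-\textsc{spre})\\
\textbf{Input:} A profile $P$ with $n$ voters.\\
\textbf{Question:} Does $P$ admit a strongly popular ranking?}}
\end{center}

The problems of~\cite{KCM23} receive a ranking $\pi$ in addition to $P$. The problems $n$-\textsc{wurv} and $n$-\textsc{surv} ask whether $\pi$ \emph{fails} to be weakly and strongly popular, respectively. The problem $n$-\textsc{all-closer-ranking} asks whether some ranking is preferred to $\pi$ by all $n$ voters.

The class $\Th$ consists of the problems solvable in polynomial time with non-adaptive queries to an $\NP$ oracle. It contains $\NP$ and $\coNP$. Completeness always refers to polynomial-time many-one reductions. We reduce from the two problems below, where the number of voters may be part of the input; see also~\cite[Theorem~2]{Mad26} for both statements.

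\begin{theorem}\label{th:known}
\begin{enumerate}
\item[(a)] Given a profile and a candidate $c$, it is $\Th$-complete to decide whether some Kemeny consensus ranks $c$ first~\cite{HSV05}.
\item[(b)] Given a profile and a ranking $\rho$, it is $\coNP$-complete to decide whether $\rho$ is a Kemeny consensus~\cite{FH21}.
\end{enumerate}
\end{theorem}

\section{Relationships between weak and strong popularity}
\label{sec:rel}

Section~\ref{sec:pad} shows how to pass from $n$ to $n+2$ voters. Section~\ref{sec:seven} extends the known equivalence to seven voters, and Section~\ref{sec:nine} shows that it extends no further.

\subsection{Abstaining voters and opposite voters}
\label{sec:pad}

One abstaining voter can always be won over without losing a supporter.

\begin{lemma}\label{lem:convert}
Suppose that voter $w$ abstains between distinct rankings $\pi$ and $\sigma$. Then some ranking is preferred to $\pi$ by $w$ and by every voter who prefers $\sigma$ to $\pi$.
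\end{lemma}

\begin{proof}
As $g_w=0$, all gains are even by Observation~\ref{obs:basic}(a). So every supporter of $\sigma$ has gain at least~$2$. We have $\sigma\ne\pi_w$, since otherwise $w$ would prefer $\sigma$. Hence $\sigma$ has two consecutive candidates that $w$ orders the other way. Swapping them raises $g_w$ to $1$ and lowers no gain by more than~$1$.
\end{proof}

\begin{lemma}\label{lem:pad}
Adding two voters with mutually reverse rankings to a profile changes neither its weakly popular nor its strongly popular rankings.
\end{lemma}

\begin{proof}
The gains of the two new voters sum to zero, so they either both abstain or cast opposite votes. This settles strong popularity.

If more than $n/2+1$ voters of the enlarged profile prefer $\sigma$ to $\pi$, then more than $n/2$ old voters do. Conversely, suppose that more than $n/2$ old voters prefer $\sigma$ to $\pi$. Either a new voter joins them, or both new voters abstain and Lemma~\ref{lem:convert} applies to one of them. In both cases some ranking is preferred to $\pi$ by more than $n/2+1$ voters.
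\end{proof}

\subsection{Equivalence for seven voters}
\label{sec:seven}

The following argument also covers the known case $n\le5$~\cite[Theorem~3.14]{KCM23}.

\begin{lemma}\label{lem:seven}
If $n\le5$ or $n=7$, then every weakly popular ranking is strongly popular.
\end{lemma}

\begin{proof}
Let $\pi$ be weakly popular. Suppose that $s$ voters prefer some ranking $\sigma$ to $\pi$, while only $o<s$ voters prefer $\pi$ to $\sigma$. Since $s\le n/2$, some voter abstains. Lemma~\ref{lem:convert} and weak popularity then give $s+1\le n/2$, and so
\[
n\ge2o+4.
\]
Put $d=K(\pi,\sigma)>0$. As $s\ge1$ and every gain is at least $-d$, we have $\sum_vg_v>-od$.

On the other hand, $\pi$ is topologically sorted by Lemma~\ref{lem:top}. So each flipped pair contributes at most $0$ to $\sum_vg_v$, and at most $-1$ if $n$ is odd. For even $n$ we get $-od<0$, hence $o\ge1$ and $n\ge6$. For odd $n$ we get $-od<-d$, hence $o\ge2$ and $n\ge9$.
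\end{proof}

For these values of $n$ we simply speak of \emph{popular} rankings.

\subsection{Difference for nine voters}
\label{sec:nine}

\begin{figure}[ht]
\centering
$\begin{aligned}
\pi_{v_1}&=[2,3,4,1],[5,6,7,8]\\
\pi_{v_2}&=[1,2,3,4],[6,7,8,5]\\
\pi_{v_3}&=[3,4,1,2],[8,5,6,7]\\
\pi_{v_4}&=[4,1,2,3],[7,8,5,6]\\
\pi_{v_5}&=[2,1,3,4],[6,7,8,5]\\
\pi_{v_6}&=[2,3,4,1],[6,5,7,8]\\
\pi_{v_7}&=[2,3,1,4],[6,7,5,8]\\
\pi_{v_8}=\pi_{v_9}&=[1,2,3,4],[5,6,7,8]
\end{aligned}$
\qquad
$\begin{array}{c|cccccc}
 &12&13&14&23&24&34\\ \hline
1,2,3,4&-&-&-&-&-&-\\
2,1,3,4&+&-&-&-&-&-\\
2,3,1,4&+&+&-&-&-&-\\
2,3,4,1&+&+&+&-&-&-\\
3,4,1,2&-&+&+&+&+&-\\
4,1,2,3&-&-&+&-&+&+
\end{array}$
\caption{A profile with nine voters; brackets mark its two blocks. The table shows what flipping a pair of $1,2,3,4$ contributes to the gain of a voter with the given first block. It applies to the second block after adding $4$ to each candidate.}
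\label{fig:nine}
\end{figure}

\begin{lemma}\label{lem:nine}
The profile in Figure~\ref{fig:nine} has a weakly popular ranking but no strongly popular ranking.
\end{lemma}

\begin{proof}
Let $\pi=[1,2,3,4],[5,6,7,8]$.

\begin{claim}\label{cl:weak}
The ranking $\pi$ is weakly popular.
\end{claim}

\begin{proof}
Suppose that five voters prefer $\sigma$ to $\pi$. They are among $v_1,\dots,v_7$. By Lemma~\ref{lem:blocks} we may assume that $\sigma$ ranks the first block above the second. For $1\le i<j\le4$, let $x_{ij},y_{ij}\in\{0,1\}$ indicate whether $\{i,j\}$ and $\{i+4,j+4\}$, respectively, are flipped. Put $u=x_{23}+x_{24}+x_{34}+y_{23}+y_{24}+y_{34}$. Adding rows of the table gives
\begin{align}
g_1+g_2&=-2u,\label{e1}\\
g_1+g_5&=2x_{12}-2u,\label{e2}\\
g_3+g_4&=2(x_{14}+x_{24}-x_{12})+2(y_{14}+y_{24}-y_{12}),\label{e3}\\
g_3+g_4+2g_7&=2(x_{13}-x_{23}-x_{34})+2(y_{13}-y_{23}-y_{34}).\label{e4}
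\end{align}

Assume that $v_3,v_4,v_7$ all prefer $\sigma$. Then \eqref{e4} is at least $4$, which forces $x_{13}=1$ and $x_{23}=x_{34}=0$. Thus $\sigma$ ranks $2$ above $3$, and $3$ above both $1$ and $4$, so $x_{12}=1$ and $x_{24}=0$. Likewise $y_{12}=1$ and $y_{24}=0$. Now \eqref{e3} gives $g_3+g_4\le0$, a contradiction.

So at most two of $v_3,v_4,v_7$ prefer $\sigma$, and by \eqref{e1} at most one of $v_1,v_2$ does. The five supporters are therefore $v_5$, $v_6$, one of $v_1,v_2$, and two of $v_3,v_4,v_7$. Exchanging the roles of the two blocks exchanges $v_1$ with $v_2$, $v_3$ with $v_4$, and $v_5$ with $v_6$. We may thus assume that $v_1$ is a supporter.

By \eqref{e2}, $u=0$ and $g_1=g_5=1$. Since $u=0$, the ranking $\sigma$ arises from $\pi$ by moving candidate $1$ down by $t$ places and candidate $5$ down by $t'$ places, where $0\le t,t'\le3$. Then $g_1=t-t'$, so $(t,t')$ is $(1,0)$, $(2,1)$ or $(3,2)$. The corresponding values of $(g_3,g_4)$ are $(-1,-1)$, $(-1,-3)$ and $(-1,-1)$. Hence neither $v_3$ nor $v_4$ is a supporter, a contradiction.
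\end{proof}

\begin{claim}\label{cl:strong}
The ranking $\pi$ is not strongly popular.
\end{claim}

\begin{proof}
The ranking $\sigma^*=[2,3,4,1],[6,7,8,5]$ flips six pairs. Each of $v_1,\dots,v_4$ agrees with $\sigma^*$ on three of them, and each of $v_5,v_6,v_7$ on four. So $\sigma^*$ beats $\pi$ by three votes to two.
\end{proof}

Since $n$ is odd, Lemma~\ref{lem:top} shows that $\pi$ is the only weakly popular ranking. The lemma follows.
\end{proof}

\begin{theorem}\label{th:equiv}
Weak and strong popularity coincide on all profiles with $n$ voters if and only if $n\le5$ or $n=7$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:seven} gives one direction. There is a profile with a weakly but not strongly popular ranking for $n=6$ by~\cite[Theorem~3.4]{KCM23}, and for $n=9$ by Lemma~\ref{lem:nine}. Lemma~\ref{lem:pad} extends these examples to all even $n\ge6$ and all odd $n\ge9$.
\end{proof}

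\section{From Kemeny consensuses to four voters}
\label{sec:kemeny}

Throughout this section, $Q=(\tau_1,\dots,\tau_k)$ is a profile over a set $A$ of $r\ge2$ candidates, $k\ge2$ is even, and $\theta$ is one further ranking of $A$. The parity assumption is harmless, because duplicating every voter preserves the Kemeny consensuses. Let $\kappa(\rho)=\sum_iK(\rho,\tau_i)$, and let $\kappa^*$ be the minimum of $\kappa$. Swapping two consecutive candidates changes each of the $k$ summands by $\pm1$. Hence
\begin{equation}\label{eq:parity}
\kappa(\rho)-\kappa^*\text{ is even for every ranking }\rho\text{ of }A.
\end{equation}

We build a profile $P(Q,\theta)$ with four voters, where
\[
\pi_{v_i}=\alpha_i\beta_i\qquad(1\le i\le4).
\]
The rankings $\alpha_i$ order a set $H$, the \emph{head}, and the rankings $\beta_i$ order a disjoint set $T$, the \emph{tail}. In the head, $v_2$ and $v_3$ define a set of admissible rankings, and the distance to $v_1$ measures the Kemeny rank. In the tail, $v_2$ and $v_3$ can each gain one unit, at a small cost to $v_1$ and a large cost to $v_4$. They can therefore form a majority exactly when the head can be improved enough to compensate $v_1$.

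\subsection{The head}
\label{sec:head}

Let $H=\{a^i:a\in A,\ 1\le i\le k\}$, and call $\{a^i:a\in A\}$ \emph{layer} $i$. For a ranking $\rho$ of $A$, let $\rho^i$ be its copy on layer $i$. Let $E(\rho)$ be the ranking of $H$ obtained from $\rho$ by replacing each $a$ with $a^k,a^{k-1},\dots,a^1$. Define
\begin{align*}
\alpha_1&=\tau_1^1\,\tau_2^2\cdots\tau_k^k, &
\alpha_2&=E(\tau_1),\\
\alpha_3&=E(\rev(\tau_1)), &
\alpha_4&=\rev(\tau_k)^k\cdots\rev(\tau_2)^2\,\theta^1.
\end{align*}

A ranking $\eta$ of $H$ is \emph{admissible} if it ranks $a^i$ above $a^j$ for all $a\in A$ and $i>j$. The rankings $\alpha_2$ and $\alpha_3$ agree on exactly these pairs, so $\eta$ is admissible if and only if it lies between $\alpha_2$ and $\alpha_3$. We write $\eta_i$ for the ranking of $A$ that $\eta$ induces on layer $i$. The \emph{excess} of $\eta$ is
\[
e(\eta)=K(\eta,\alpha_1)-D-\kappa^*,\qquad\text{where }D=\left(r+\binom r2\right)\binom k2.
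\]

\begin{lemma}\label{lem:head}
Every admissible $\eta$ satisfies $e(\eta)\ge\kappa(\eta_1)-\kappa^*\ge0$. Moreover, $e(E(\rho))=\kappa(\rho)-\kappa^*$ for every ranking $\rho$ of $A$.
\end{lemma}

\begin{proof}
We count the disagreements between $\eta$ and $\alpha_1$. They disagree on all $r\binom k2$ pairs of copies of the same candidate, and on $K(\eta_i,\tau_i)$ pairs within layer $i$.

The remaining pairs fall into $\binom r2\binom k2$ groups of two, namely $\{a^i,b^j\}$ and $\{b^i,a^j\}$ for $a\ne b$ and $i>j$. In both pairs, $\alpha_1$ puts the member of layer $j$ first. If $\eta_i$ ranks $a$ above $b$, then $\eta$ ranks $a^i$ above $b^i$ above $b^j$. If $\eta_j$ ranks $a$ above $b$, then $\eta$ ranks $a^i$ above $a^j$ above $b^j$. In either case $\{a^i,b^j\}$ is a disagreement, and the same holds with $a$ and $b$ exchanged. So each group contains at least one disagreement, and it contains two if $\eta_i$ and $\eta_j$ disagree on $\{a,b\}$. Therefore
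\begin{align*}
K(\eta,\alpha_1)&\ge D+\sum_iK(\eta_i,\tau_i)+\sum_{i>j}K(\eta_i,\eta_j)\\
&\ge D+\sum_i\bigl(K(\eta_1,\eta_i)+K(\eta_i,\tau_i)\bigr)\ \ge\ D+\kappa(\eta_1),
\end{align*}
where the last step is the triangle inequality. If $\eta=E(\rho)$, then every $\eta_i$ equals $\rho$ and every group contains exactly one disagreement, so $K(\eta,\alpha_1)=D+\kappa(\rho)$.
\end{proof}

\subsection{The tail}
\label{sec:tail}

Let $h=\binom{rk}2+1$, so that any two rankings of $H$ are at distance at most $h-1$. Take lists $L,M,R$ of new candidates, of lengths $h$, $2h-2$ and $h$, and four more candidates $p,q,z,z'$. Together they form $T$. Let $X=z\,L\,M\,R\,z'$, which is a list of length $4h$, and define
\[
\beta_1=L\,p\,z\,M\,z'\,q\,R,\qquad
\beta_2=q\,p\,X,\qquad
\beta_3=X\,q\,p,\qquad
\beta_4=p\,X\,q.
\]
This completes $P(Q,\theta)$. It has $O(r^2k^2)$ candidates and can be written down in polynomial time.

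For a ranking $\gamma$ of $T$, let $t_i(\gamma)=K(\beta_4,\beta_i)-K(\gamma,\beta_i)$ be the gain of $v_i$ when the tail changes from $\beta_4$ to $\gamma$.

\begin{lemma}\label{lem:tail}
\begin{enumerate}
\item[(a)] On every pair in $T$, at least one of $\beta_1,\beta_2,\beta_3$ agrees with $\beta_4$. On every pair that is consecutive in $\beta_4$, at least two of them do.
\item[(b)] Every $\gamma$ satisfies $t_2(\gamma)+t_3(\gamma)\le2$. If equality holds, then $t_1(\gamma)\le-1$ and $t_4(\gamma)<-4h$.
\item[(c)] For every integer $d$ with $|d|\le h-1$, there is a ranking $\gamma$ with $t_1(\gamma)=-1$, $t_2(\gamma)=1-2d$ and $t_3(\gamma)=1+2d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Within $X$, both $\beta_2$ and $\beta_3$ agree with $\beta_4$. For $x\in X$, the ranking $\beta_2$ agrees with $\beta_4$ on $\{p,x\}$, and $\beta_3$ does so on $\{x,q\}$. Finally, $\beta_1$ agrees with $\beta_4$ on $\{p,q\}$, $\{p,z\}$ and $\{z',q\}$.

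(b) The rankings $\beta_2$ and $\beta_3$ agree exactly on the pairs within $X$ and on $\{p,q\}$. So $\viol_{\beta_2,\beta_3}(\beta_4)=1$, and Observation~\ref{obs:basic}(b) gives
\[
t_2(\gamma)+t_3(\gamma)=2-2\viol_{\beta_2,\beta_3}(\gamma)\le2.
\]
If equality holds, then $\gamma$ keeps the order of $X$ and ranks $q$ above $p$. No $x\in X$ can then be both below $p$ and above $q$, so at least one of $\{p,x\}$ and $\{x,q\}$ is flipped. Hence $t_4(\gamma)\le-4h-1$.

Now consider $t_1(\gamma)$. The pair $\{p,q\}$ contributes $-1$. For each of the $2h$ candidates $x$ in $L$ or $R$, the ranking $\beta_1$ disagrees with $\beta_4$ on only one of $\{p,x\}$ and $\{x,q\}$, so these two pairs contribute at most $+1$ together. For each of the other $2h$ candidates $x\in X$, it agrees with $\beta_4$ on both, so they contribute at most $-1$ together. Thus $t_1(\gamma)\le-1$.

(c) Let $j=2h+d$, and obtain $\gamma$ by inserting $q\,p$ after the first $j$ members of $X$. The flipped pairs are $\{p,q\}$, the pairs $\{p,x\}$ for the first $j$ members of $X$, and the pairs $\{x,q\}$ for the other $4h-j$ members. Hence
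\[
t_2(\gamma)=1-j+(4h-j)=1-2d,\qquad t_3(\gamma)=1+j-(4h-j)=1+2d.
\]
Since $h+1\le j\le3h-1$, all of $L$ comes before the insertion point and all of $R$ comes after it. So $v_1$ gains on the $2h$ flipped pairs that meet $L$ or $R$, and loses on the other $2h+1$.
\end{proof}

\subsection{The popular rankings of the constructed profile}

We first treat the two majorities that contain both $v_2$ and $v_3$.

\begin{lemma}\label{lem:key}
Let $\eta$ be admissible and let $\pi=\eta\beta_4$.
\begin{enumerate}
\item[(a)] No ranking is preferred to $\pi$ by all of $v_2,v_3,v_4$.
\item[(b)] Some ranking is preferred to $\pi$ by all of $v_1,v_2,v_3$ if and only if $e(\eta)\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:blocks} it suffices to consider rivals $\sigma=\eta'\gamma$, where $\eta'$ ranks $H$ and $\gamma$ ranks $T$. Suppose that $v_2$ and $v_3$ both prefer $\sigma$. As $\eta$ lies between $\alpha_2$ and $\alpha_3$, we have
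\[
2\le g_2+g_3=-2\viol_{\alpha_2,\alpha_3}(\eta')+t_2(\gamma)+t_3(\gamma).
\]
By Lemma~\ref{lem:tail}(b), $\eta'$ is admissible and $t_2(\gamma)+t_3(\gamma)=2$. The same lemma then gives $g_4<(h-1)-4h<0$, which proves (a). Together with $e(\eta')\ge0$, it also gives
\[
g_1=e(\eta)-e(\eta')+t_1(\gamma)\le e(\eta)-1.
\]
So $v_1$ can prefer $\sigma$ only if $e(\eta)\ge2$.

Conversely, assume that $e(\eta)\ge2$, and let $\rho$ be a Kemeny consensus of $Q$. The ranking $E(\rho)$ is admissible and has excess $0$. Its entries in positions $k$ and $k+1$ are copies of different candidates, so swapping them yields another admissible ranking. The swap changes the excess by $\pm1$, so by Lemma~\ref{lem:head} the new excess is $1$. Of these two rankings, let $\eta'$ be the one with $e(\eta')\equiv e(\eta)\pmod2$.

When the head changes from $\eta$ to $\eta'$, voter $v_1$ gains $e(\eta)-e(\eta')$, which is even and at least $2$. By Observation~\ref{obs:basic}(a), voter $v_2$ gains an even amount $2d$ with $|2d|\le h-1$. Voter $v_3$ gains $-2d$, because both $\eta$ and $\eta'$ lie between $\alpha_2$ and $\alpha_3$. Take $\gamma$ from Lemma~\ref{lem:tail}(c) for this $d$. For $\sigma=\eta'\gamma$ we obtain $g_1\ge1$ and $g_2=g_3=1$.
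\end{proof}

\begin{theorem}\label{th:embed}
The popular rankings of $P(Q,\theta)$ are exactly the rankings $\eta\beta_4$ such that $\eta$ is admissible, $\eta_1$ lies between $\tau_1$ and $\theta$, and $e(\eta)\le1$. The rankings $\eta_1$ that arise in this way are exactly the Kemeny consensuses of $Q$ that lie between $\tau_1$ and $\theta$.
\end{theorem}

\begin{proof}
Let $\pi$ be popular. It is topologically sorted by Lemma~\ref{lem:top}, so it agrees with any three voters who agree on a pair. In particular, it ranks $H$ above $T$, and by Lemma~\ref{lem:tail}(a) its tail is $\beta_4$. Write $\pi=\eta\beta_4$. Since $\alpha_2,\alpha_3,\alpha_4$ are admissible, so is $\eta$. If $\tau_1$ and $\theta$ both rank $a$ above $b$, then $\alpha_1,\alpha_2,\alpha_4$ rank $a^1$ above $b^1$. Hence $\eta_1$ lies between $\tau_1$ and $\theta$. Finally, $e(\eta)\le1$ by Lemma~\ref{lem:key}(b).

Conversely, let $\pi=\eta\beta_4$ satisfy the three conditions. The only pairs on which $\alpha_1$ and $\alpha_4$ agree are the pairs of layer $1$ on which $\tau_1$ and $\theta$ agree, and $\eta$ agrees with them there. On all pairs not contained in $H$, the ranking $\pi$ agrees with $v_4$. So $\pi$ lies between $\pi_{v_1}$ and $\pi_{v_4}$, and by Observation~\ref{obs:basic}(b) no ranking is preferred to $\pi$ by both $v_1$ and $v_4$. The only sets of at least three voters that do not contain both are $\{v_1,v_2,v_3\}$ and $\{v_2,v_3,v_4\}$, and Lemma~\ref{lem:key} excludes them. Thus $\pi$ is weakly popular, and it is strongly popular by Lemma~\ref{lem:seven}.

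For the last statement, if $\eta\beta_4$ is popular, then $\kappa(\eta_1)-\kappa^*\le e(\eta)\le1$ by Lemma~\ref{lem:head}. By \eqref{eq:parity}, $\eta_1$ is a Kemeny consensus. In the other direction, if $\rho$ is a Kemeny consensus between $\tau_1$ and $\theta$, then $\eta=E(\rho)$ satisfies the three conditions and $\eta_1=\rho$.
\end{proof}

\section{On the complexity of $n$-\textsc{wpre} and $n$-\textsc{spre}}
\label{sec:complexity}

For $n\le3$, both problems are solvable in polynomial time~\cite[Theorem~4.7]{KCM23}. We treat the remaining values of $n$ according to their parity.

\subsection{An even number of voters}

\begin{theorem}\label{th:even}
For every fixed even $n\ge4$, the problems $n$-\textsc{wpre} and $n$-\textsc{spre} are $\Th$-complete.
\end{theorem}

\begin{proof}
We begin with membership. Call a vector $(d_1,\dots,d_n)\in\{0,\dots,\binom m2\}^n$ \emph{attainable} if some ranking $\sigma$ satisfies $K(\sigma,\pi_{v_i})=d_i$ for all $i$. Attainability is an $\NP$ question, and for fixed $n$ there are polynomially many vectors. So one round of queries determines all attainable vectors. The outcome of a vote between two rankings depends only on their vectors. Comparing all pairs of attainable vectors therefore decides both problems.

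For hardness, it suffices by Lemma~\ref{lem:pad} to treat $n=4$. We reduce from the problem in Theorem~\ref{th:known}(a). Let $Q_0$ be a profile over a set $A$ of at least two candidates, and let $c\in A$. Choose any ranking $\mu$ of $A\setminus\{c\}$, and set
\[
\tau_1=c\,\mu,\qquad\theta=c\,\rev(\mu).
\]
Let $Q$ consist of $\tau_1$, then $\rev(\tau_1)$, and then two copies of $Q_0$. The number of voters in $Q$ is even. The first two voters add the same constant to every Kemeny rank, so $Q$ and $Q_0$ have the same Kemeny consensuses.

The rankings $\tau_1$ and $\theta$ agree exactly on the pairs that contain $c$. So a ranking lies between them if and only if it ranks $c$ first. By Theorem~\ref{th:embed}, $P(Q,\theta)$ has a popular ranking if and only if some Kemeny consensus of $Q_0$ ranks $c$ first.
\end{proof}

\begin{corollary}\label{cor:search}
Fix an even $n\ge4$. Computing a Kemeny consensus for arbitrarily many voters reduces in polynomial time to finding a weakly popular ranking in an $n$-voter profile that is promised to have a strongly popular ranking. In particular, the latter task is $\NP$-hard.
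\end{corollary}

\begin{proof}
Duplicate the voters of the given profile to obtain $Q$, and take $\theta=\rev(\tau_1)$. Every ranking lies between $\tau_1$ and $\theta$. By Theorem~\ref{th:embed}, $P(Q,\theta)$ has a popular ranking, and each of its popular rankings induces a Kemeny consensus on layer $1$. Lemma~\ref{lem:pad} raises the number of voters to $n$. Finally, computing a Kemeny consensus is $\NP$-hard~\cite{BTT89}.
\end{proof}

\subsection{An odd number of voters, and verification}

For odd $n$ the task in Corollary~\ref{cor:search} is easy, since the only possible answer is the topologically sorted ranking. The whole difficulty lies in testing that ranking.

\begin{theorem}\label{th:odd}
\begin{enumerate}
\item[(a)] The problem 3-\textsc{all-closer-ranking} is $\NP$-complete, and so are $n$-\textsc{wurv} and $n$-\textsc{surv} for every fixed $n\ge4$.
\item[(b)] For every fixed odd $n\ge5$, the problems $n$-\textsc{wpre} and $n$-\textsc{spre} are $\coNP$-complete.
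\end{enumerate}
\end{theorem}

\begin{proof}
In (a), a rival ranking certifies a yes-instance. In (b), by Lemma~\ref{lem:top}, the answer is no exactly when there is no topologically sorted ranking or some rival defeats the unique one. This proves membership.

For hardness we use Theorem~\ref{th:known}(b). Let $Q$ be a profile, with its voters duplicated, and let $\rho$ be a ranking. Take the voters $v_1,v_2,v_3$ of Section~\ref{sec:kemeny}, whose rankings do not depend on $\theta$, and put $\pi=E(\rho)\beta_4$. By Lemma~\ref{lem:head}, Lemma~\ref{lem:key}(b) and \eqref{eq:parity}, some ranking is preferred to $\pi$ by all three voters if and only if $\rho$ is not a Kemeny consensus. This settles 3-\textsc{all-closer-ranking}.

As in~\cite[Lemma~4.16]{KCM23}, add one or two voters whose ranking is $\pi$. They never prefer a rival, so an absolute majority against $\pi$ must consist of $v_1,v_2,v_3$. In both resulting profiles, $\pi$ is thus popular if and only if $\rho$ is a Kemeny consensus. This proves (a) for $n=4$ and $n=5$.

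On every pair, at least one of $v_1,v_2,v_3$ agrees with $\pi$. In the head this holds because $E(\rho)$ lies between $\alpha_2$ and $\alpha_3$, in the tail it is Lemma~\ref{lem:tail}(a), and on the other pairs all voters agree with $\pi$. So $\pi$ is the unique topologically sorted ranking of the five-voter profile. That profile has a popular ranking if and only if $\pi$ is popular, which proves (b) for $n=5$. Lemma~\ref{lem:pad} gives all larger values of $n$.
\end{proof}

\section{Summary and open questions}
\label{sec:summary}

For every fixed $n\ge4$, the complexity of deciding whether a popular ranking exists is determined by the parity of $n$. The problem is $\coNP$-complete for odd $n$, where pairwise majorities leave at most one ranking to test. It is $\Th$-complete for even $n$, where the tied pairs can encode an arbitrary Kemeny instance. Weak and strong popularity have the same complexity for each fixed $n$, although they are the same notion only for $n\le5$ and $n=7$.

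This answers the second and third questions of~\cite{KCM23}, and the first for every fixed number of voters. If $n$ is part of the input, the hardness in Theorem~\ref{th:even} persists, but our membership argument does not apply, and the definition gives only the upper bound $\Sigma_2^p$. We close with two questions for fixed $n$.

\begin{enumerate}
\item Let $n=6$ or $n\ge8$. How hard is it to decide whether a ranking is strongly popular, given the promise that it is weakly popular? In all our hard instances the two notions coincide.
\item Does the parity of $n$ play the same role if voters compare rankings by Spearman's footrule instead of the Kendall distance?
\end{enumerate}

\end{document}
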